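# Orbital Stabilization via Immersion and Invariance with a Prescribed Orbit and an Arbitrary Target Oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Immersion and Invariance approach to orbital stabilization assumes that a partial differential equation for an invariant manifold has been solved and that the manifold has been made attractive. We show that both tasks can be carried out near any prescribed simple periodic trajectory whose linearization satisfies a controllability rank condition at one instant. For every lower dimensional target oscillator with the same period, a smooth static feedback makes the closed loop locally conjugate to the product of the target and a linear decay of any chosen rate. For analytic data the rank condition is also necessary for this. If the target is an exponentially stable limit cycle or is undamped, the design can keep the whole domain of attraction of any given exponentially stabilizing feedback. For analytic data and undamped targets, stabilizability suffices for a local design, provided the controllable subspace has larger dimension than the target. Two classical pendular systems illustrate the results.

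## 1 Introduction

Immersion and Invariance (I&I) [2] builds a controller from three ingredients: a target system of low dimension, a manifold that carries a copy of the target in the state space of the plant, and a feedback that attracts the state to this manifold. Ortega, Yi, Romero and Astolfi [1] proposed taking an oscillator as the target, in order to generate periodic motions. Their Proposition 1 assumes that the manifold, which must solve the Francis–Byrnes–Isidori (FBI) equation, and the attracting feedback have already been found. They leave open how to find them in general. In their Remark 2 they also set aside the problem of making the manifold pass through a trajectory chosen in advance.

We solve both problems near the chosen trajectory, under a rank condition on the linearization along it. Any target of the right period can be used, and the closed loop takes the exact form $\dot\xi=\alpha(\xi)$, $\dot z=-\lambda z$ in suitable coordinates. For undamped targets this gives convergence to a single periodic solution, which the assumptions of [1] do not guarantee (Remark 1). For the two kinds of target used in [1], we then show that the design can retain the domain of attraction of any exponentially stabilizing feedback. Finally, we determine to what extent the rank condition is needed.

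Later I&I designs treat particular classes of mechanical systems with specially adapted targets [3, 4]. Kvalheim [5] stabilizes arbitrary first-order dynamics in fully actuated second-order systems on compact configuration spaces, and finds topological obstructions for underactuated ones. Transverse linearization [6] and dynamic virtual holonomic constraints [7] stabilize a given orbit but do not assign the nonlinear dynamics around it. Transverse feedback linearization [8, 9] assigns the transverse dynamics exactly, under integrability conditions that are not needed here. For limit cycles with non-resonant multipliers, a local conjugacy can be sought by combining multiplier assignment [10] with Sternberg's theorem [11]. That route is closed for the undamped targets of [1].

Our proof changes the feedback inside one flow box, in the spirit of Franks' lemma and its control-theoretic version [12]. It uses the steering of transition matrices developed by Brockett [13] and by Abdelgalil and Georgiou [14]; see [15] for related results on diffeomorphisms. Those works use time-varying feedback. A static feedback cannot read the time, and conjugacy requires the return time to be assigned together with the return map. We meet this extra constraint with the convex hull idea of convex integration [16].

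Section 2 states and proves the results, Section 3 applies them, and Section 4 concludes. Three lemmas are proved in the appendices.

**Notation.** Smooth means $C^\infty$, and all mappings are smooth unless stated otherwise. $D$ denotes the Jacobian, $|\cdot|$ the Euclidean norm, and $F^t$ the flow of a vector field $F$. $GL^+(d)$ is the group of real $d\times d$ matrices with positive determinant. A function is *flat* at a point if it vanishes there with all its derivatives.

## 2 Problem Formulation and Main Result

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $m<n$ and $g$ has full rank. The design of [1] asks for mappings $\alpha,\pi,\phi$ and a feedback $u=v(x)$ with the following properties.

- **A1** The target $\dot\xi=\alpha(\xi)$, with $\xi\in\mathbb R^p$ and $2\le p<n$, has a non-constant periodic solution $\xi_\star$.
- **A2** The FBI equation $g^\perp(\pi)\,[f(\pi)-D\pi\,\alpha]=0$ holds, where $g^\perp$ is a full-rank left annihilator of $g$.
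- **A3** The image of $\pi$ is the zero set of $\phi$, which takes values in $\mathbb R^{n-p}$.
- **A4** The feedback satisfies $f(\pi)+g(\pi)v(\pi)=D\pi\,\alpha$, closed-loop solutions are bounded, and $z=\phi(x)$ tends to zero along them.

We call the target *undamped* if the return map of $\xi_\star$ is the identity near its orbit, so that all nearby solutions are periodic.

Fix a $T$-periodic solution $(x_\star,u_\star)$ of (1) that is *simple*: $\dot x_\star$ never vanishes and $x_\star$ is injective on $[0,T)$. Every non-constant periodic solution of an autonomous closed loop is simple for its least period. Let $\Gamma$ be the orbit of $x_\star$. A feedback $v:\mathbb R^n\to\mathbb R^m$ is *admissible* if $v(x_\star(t))=u_\star(t)$. Such feedbacks exist because $\Gamma$ is an embedded circle. Put
$$A(t)=Df(x_\star)+\sum_i u_{\star i}\,Dg_i(x_\star),\qquad B_0(t)=g(x_\star),\qquad B_{k+1}=\dot B_k-AB_k .$$
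We replace A2–A4 by the rank condition of Silverman and Meadows [17].

- **RC** For some $t_0$, the columns of the matrices $B_k(t_0)$, $k\ge0$, span $\mathbb R^n$.

Throughout, $\xi_\star$ has least period $T$. This can always be arranged by multiplying $\alpha$ by a positive constant.

### 2.1 Every target can be immersed

**Proposition 1.** *Assume A1 and RC, and let $\lambda>0$. There are an admissible feedback $v$, neighborhoods $\mathcal O$ of the orbit of $\xi_\star$ and $\mathcal U$ of $\Gamma$, a ball $\mathcal Z\subset\mathbb R^{n-p}$ centered at $0$, and a diffeomorphism $\Psi:\mathcal O\times\mathcal Z\to\mathcal U$ such that $\Psi(\xi_\star(t),0)=x_\star(t)$ and, in the coordinates $x=\Psi(\xi,z)$, the closed loop is*
$$\dot\xi=\alpha(\xi),\qquad \dot z=-\lambda z.\tag{2}$$
*Write $\pi=\Psi(\cdot,0)$ and $\Psi^{-1}=(\pi^{\mathtt I},\phi)$.*

*(i) A2 holds on $\mathcal O$, A3 holds on $\mathcal U$, and $\pi^{\mathtt I}(x_\star(t))=\xi_\star(t)$.*

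*(ii) If $\xi_\star$ is orbitally stable, then $\mathcal U$ can be taken bounded and positively invariant, and A4 holds on it. For some constant $C$, solutions starting in $\mathcal U$ satisfy*
$$|x(t)-\pi(\xi(t))|\le Ce^{-\lambda t}|\phi(x(0))|,$$
*where $\xi(t)$ is the target solution starting at $\pi^{\mathtt I}(x(0))$.*

*(iii) Given any admissible $v_0$, the difference $v-v_0$ can be made arbitrarily small in the supremum norm and supported in an arbitrarily small ball around $x_\star(t_0)$.*

**Proof.** Shift time so that $t_0=0$. Put $d=n-1\ge2$ and $F_0=f+gv_0$.

*Step 1: reduction to one input in a flow box.* Let $S_0(y)$, $y\in\mathbb R^d$, be an affine parametrization of a hyperplane transverse to $\Gamma$ at $S_0(0)=x_\star(0)$. In the chart $\Xi(\theta,y)=F_0^\theta(S_0(y))$, and with $u=v_0+w$, the plant reads
$$\dot\theta=1+a(\theta,y)w,\qquad \dot y=G(\theta,y)w,\qquad \operatorname{col}(a,G)=(D\Xi)^{-1}g(\Xi).$$

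The matrix $D\Xi(\theta,0)$ is a fundamental matrix of $A+B_0Dv_0$. By induction on $k$, replacing $A$ with $A+B_0Dv_0$ does not change the span of the columns of $B_0,\dots,B_k$. Moreover, the $k$-th derivative of $\operatorname{col}(a,G)(\theta,0)$ is $(D\Xi)^{-1}$ times the modified $B_k$. So RC says that no nontrivial combination of the $n$ rows of $\operatorname{col}(a,G)(\theta,0)$ is flat at $\theta=0$.

These combinations form a finite dimensional space. Hence there is an integer $q$ such that every entry of every combination is either flat or vanishes to order less than $q$. Define
$$e(\theta)=\operatorname{col}(1,\theta^q,\dots,\theta^{(m-1)q}),\qquad b=Ge,\qquad b_0=-ae .$$
Suppose the first non-flat entry of a combination is the $j$-th. In its product with $e$, that entry contributes a term of order less than $jq$, while all other terms are flat or of order at least $jq$. Thus no nontrivial combination of the components of $\operatorname{col}(b,b_0)(\theta,0)$ is flat.

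Functions with this property have a non-flat Wronskian. Indeed, after a linear change they have distinct finite orders, and the leading coefficient of the Wronskian is a nonzero multiple of a Vandermonde determinant. Consequently, the Wronskians of $b(\cdot,0)$ and of $\operatorname{col}(b,b_0)(\cdot,0)$ have no zeros on some interval $\mathcal I=(0,\bar\theta)$, which we may take as short as we wish.

For a small scalar $\nu$, set
$$w=\frac{e\,\nu}{1+b_0\nu}.\tag{3}$$
Then $\dot\theta=1/(1+b_0\nu)$, and taking $\theta$ as the independent variable gives
$$\frac{dy}{d\theta}=b(\theta,y)\,\nu,\qquad \frac{dt}{d\theta}=1+b_0(\theta,y)\,\nu.\tag{4}$$

*Step 2: assigning the exit point and the delay.* The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *Let $d\ge2$. Let $b:[\theta_1,\theta_2]\to\mathbb R^d$ and $b_0:[\theta_1,\theta_2]\to\mathbb R$ be such that the Wronskians of $b$ and $\operatorname{col}(b,b_0)$ have no zeros. For every $Q\in GL^+(d)$ and every row $\rho\in\mathbb R^{1\times d}$ there is a smooth row $N(\theta)$, compactly supported in $(\theta_1,\theta_2)$, such that $Y(\theta)=I+\int_{\theta_1}^\theta bN$ is invertible for all $\theta$ and*
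$$Y(\theta_2)=Q,\qquad \int_{\theta_1}^{\theta_2}b_0N=\rho .$$

**Lemma 2.** *Let $[\theta_1,\theta_2]\subset\mathcal I$. Let $Q$ and $\tau$ be defined near $0\in\mathbb R^d$, with values in $\mathbb R^d$ and $\mathbb R$, and with $Q(0)=0$, $\det DQ(0)>0$, $\tau(0)=0$. There is a feedback $\nu=k(\theta,y)$, defined for small $y$ and vanishing for $y=0$ and for $\theta$ near $\theta_1$ and $\theta_2$, such that the solution of (4) from any small $y(\theta_1)=y_0$ satisfies*
$$y(\theta_2)=Q(y_0),\qquad t(\theta_2)-t(\theta_1)=\theta_2-\theta_1+\tau(y_0).$$

*Step 3: assigning the return map and the return time.* Let $P_0,T_0$ be the return map and return time of $F_0$ on $S_0$. Let $H$ be the vector field (2), and let $P_1,T_1$ be its return map and return time on a section $S_1(y)$ with $S_1(0)=(\xi_\star(0),0)$. By Liouville's formula, $DP_0(0)$ and $DP_1(0)$ have positive determinants. Apply Lemma 2 to
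$$Q=P_0^{-1}\circ P_1,\qquad \tau=T_1-T_0\circ Q .$$

Let $\chi$ be a cutoff with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Set
$$\nu=\chi(|y|/\delta)\,k(\theta,y)\tag{5}$$
for $\theta\in[\theta_1,\theta_2]$, and $\nu=0$ elsewhere. Since $|k|\le C|y|$, the feedback $v=v_0+w$ given by (3) is smooth and admissible for small $\delta$. It satisfies (iii) if $\mathcal I$ is short and $\delta$ is small. Put $F=f+gv$.

Because $\Gamma$ is simple, a solution of $F$ starting at $S_0(y)$, with $y$ small, crosses the modified region only once before it returns to the section. It reaches $\Xi(\theta_2,Q(y))$ at time $\theta_2+\tau(y)$ and then follows $F_0$. Its return point is therefore $P_0(Q(y))=P_1(y)$, and its return time is $\tau(y)+T_0(Q(y))=T_1(y)$.

*Step 4: the conjugacy.* On a thin neighborhood of $[0,T]\times\{0\}$, the maps $(t,y)\mapsto H^t(S_1(y))$ and $(t,y)\mapsto F^t(S_0(y))$ are local diffeomorphisms. Each identifies exactly the pairs $(t,y)$ and $(t-T_1(y),P_1(y))$. Hence
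$$\Psi\big(H^t(S_1(y))\big):=F^t(S_0(y))$$
defines a diffeomorphism between neighborhoods of the two orbits. It carries $H$ to $F$ and $(\xi_\star(t),0)$ to $x_\star(t)$. Restrict it to a product $\mathcal O\times\mathcal Z$ whose closure is compact in its domain.

At $z=0$, the identity $D\Psi\,H=F(\Psi)$ reads $D\pi\,\alpha=f(\pi)+g(\pi)v(\pi)$. This gives A2 and the first requirement of A4, and the rest of (i) is immediate. If $\xi_\star$ is orbitally stable, $\mathcal O$ can be chosen positively invariant. Then (ii) follows from (2) and $|\Psi(\xi,z)-\Psi(\xi,0)|\le C|z|$. ∎

**Remark 1.** For an undamped target, (ii) gives convergence to one periodic solution, phase included. Convergence to one orbit is also claimed in [1, Proposition 1 and Remark 2], but it does not follow from A1–A4. Take $\xi,z\in\mathbb R^2$, $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and
$$\dot\xi=J\xi+(z_1^2-z_2^2)\,\xi,\qquad \dot z=u=-|z|^2(I+J)z .$$
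The polar coordinates of $z$ obey $\frac{d}{dt}|z|=-|z|^3$ and $\dot\psi=|z|^2$, and $|\xi|e^{-\frac12\sin2\psi}$ is constant. So A1–A4 hold with $\alpha(\xi)=J\xi$, $\pi(\xi)=(\xi,0)$ and $\phi=z$. Yet $\psi\to\infty$ if $z(0)\ne0$, and then $|\xi|$ has no limit unless $\xi(0)=0$. We make no use of [1, Proposition 1].

**Remark 2.** The construction of $v$ and $\Psi$ works for any vector field $H$ on $\mathbb R^n$, $n\ge3$, with an orbit of least period $T$. Under RC, every flow near such an orbit is therefore, up to a change of coordinates, a closed loop of (1). This is false for $n=2$. The plant $\dot\theta=1+y$, $\dot y=u$ on an annulus satisfies RC along $y=0$. Under any admissible feedback the derivative of its return time is $-\int Y\,d\theta<0$, where $Y>0$ solves the transverse variational equation. It is thus never conjugate to a harmonic oscillator.

### 2.2 The domain of attraction

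Proposition 1 is local. We now show that imposing the I&I structure need not reduce the region of convergence.

**Proposition 2.** *Assume A1 and RC. Let $v_0$ be an admissible feedback that makes $\Gamma$ exponentially orbitally stable, with domain of attraction $\mathcal D$. In either case below, the feedback of Proposition 1 can be chosen to satisfy (i)–(iii), to leave unchanged the solutions starting outside $\mathcal D$, and to have the stated property.*

*(a) If $\xi_\star$ is exponentially orbitally stable, the domain of attraction of $\Gamma$ is exactly $\mathcal D$, and $\phi$ extends to $\mathcal D$ with $\dot z=-\lambda z$. Suppose also that $f+gv_0$ is complete on $\mathcal D$ and that $\alpha$ is complete on the domain of attraction $\mathcal B$ of $\xi_\star$. Then $\Psi$ extends to a conjugacy $\mathcal B\times\mathbb R^{n-p}\to\mathcal D$, and A2–A4 hold on all of $\mathcal B$ and $\mathcal D$.*

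*(b) If the target is undamped, $\pi$ can be continued to a larger neighborhood so that every solution starting in $\mathcal D$ converges to the orbit of a single closed-loop solution $\pi(\xi(t))$, with $\xi$ a periodic solution of the target.*

The cutoff in (5) may create unwanted recurrent motions at distance of order $\delta$ from $\Gamma$. We remove them with the following lemma, proved in Appendix C.

**Lemma 3.** *Let $[\theta_1,\theta_2]\subset\mathcal I$ and $\bar s,\varepsilon>0$. There are $\varepsilon_1,\delta_1,C>0$ with the following property. Let $s:\mathbb R^d\to[0,\bar s]$ vanish for $|y|\ge\delta_1$ and satisfy $|y|\,|Ds(y)|\le\varepsilon_1$. Then there is a feedback $\nu(\theta,y)$, vanishing for $\theta$ near $\theta_1$ and $\theta_2$ and with $|\nu|\le Cs(y)|y|$, whose transition map $\Lambda:y(\theta_1)\mapsto y(\theta_2)$ in (4) satisfies*
$$|\Lambda(y)-e^{-s(y)}y|\le\varepsilon\,s(y)\,|y| .$$

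**Proof of Proposition 2.** Take for $S_1$ the product of a section of the target, with coordinate $\eta$, and the $z$-space. In case (b), $P_1(\eta,z)=(\eta,e^{-\lambda T_1}z)$, so $|P_1(y)|\le|y|$. In case (a), choose the coordinates so that $|P_1(y)|\le\mu_1|y|$ near $0$, with $\mu_1<1$. Choose also a norm $\|\cdot\|$ and constants $\mu<1$, $\delta_0>0$ such that $\|P_0(y)\|\le\mu\|y\|$ for $\|y\|\le\delta_0$. Take $\delta_0$ so small that solutions of $F_0$ from this ball cross the flow box only once before returning.

We use two disjoint closed subintervals of $\mathcal I$. On the later one we apply (5), and we denote its transition map by $Q_\delta$. After scaling $\|\cdot\|$, Gronwall's inequality gives a constant $L\ge1$, independent of $\delta$, such that
$$|y|\le\|y\|\le L|y|,\qquad |P_0(Q_\delta(y))|\le L|y|,$$
and such that solutions starting in $|y|\le\delta/(2L)$ stay where $\chi=1$. Thus $Q_\delta=Q$ for $|y|\le\delta/(2L)$, while $Q_\delta(y)=y$ for $|y|\ge\delta$.

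Fix $\bar s>0$ with $L^2e^{-\bar s/2}\le\mu$. On the earlier subinterval apply Lemma 3 with $\varepsilon=e^{-2\bar s}/(2L)$ and $s(y)=\sigma(\ln(|y|/\delta))$. Here $\sigma:\mathbb R\to[0,\bar s]$ is a fixed compactly supported function with $|\sigma'|\le\varepsilon_1$ and $\sigma=\bar s$ on $[-\ln 2L,\,2\bar s]$. For small $\delta$ the lemma applies, and in both norms
$$e^{-2s(y)}|y|\le|\Lambda(y)|\le e^{-s(y)/2}|y|,\qquad |\Lambda(y)-y|\le2s(y)|y|.\tag{6}$$
Since $s=0$ near the origin, the closed loop near $\Gamma$ is that of Proposition 1. The whole modification has size $O(\delta)$ and is supported where $|y|=O(\delta)$, so (i)–(iii) hold.

The return map on $\|y\|\le\delta_0$ is now $P=P_0\circ Q_\delta\circ\Lambda$. There are three regions.

1. If $|y|\ge e^{2\bar s}\delta$, then $|\Lambda(y)|\ge\delta$. Hence $P(y)=P_0(\Lambda(y))$ and $\|P(y)\|\le\mu\|y\|$.
2. If $\delta/(2L)\le|y|\le e^{2\bar s}\delta$, then $\|P(y)\|\le L^2e^{-\bar s/2}|y|\le\mu\|y\|$.
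3. If $|y|\le\delta/(2L)$, then $P(y)=P_1(\Lambda(y))$ and $|P(y)|\le e^{-s(y)/2}|y|$.

Every sequence $y_{j+1}=P(y_j)$ therefore enters the third region and stays there. In case (a) it tends to $0$.

In case (b), the third estimate gives $\sum_j s(y_j)|y_j|<\infty$. By (6) and the form of $P_1$, the increments of $\eta_j$ are summable and $z_j\to0$. So $y_j\to y_\infty=(\eta_\infty,0)$, and $s(y_\infty)=0$. The solution through $S_0(y_\infty)$ is affected neither by the feedback of Lemma 3 nor by the cutoff. It is therefore the image of a periodic target solution under the map of Step 4 for the uncut feedback $k$. That map does not depend on $\delta$ and continues $\pi$.

Let $\mathcal K$ be the support of $v-v_0$. For small $\delta$ we have $\mathcal K\subset\mathcal D$, so solutions starting outside $\mathcal D$ never meet $\mathcal K$. A solution starting in $\mathcal D$ that avoids $\mathcal K$ converges to $\Gamma$. One that meets $\mathcal K$ next reaches the section with $|y|=O(\delta)$, where the preceding analysis applies. This proves the convergence claims.

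In case (a), extend $\phi$ by $\phi(x)=e^{\lambda t}\phi(F^t(x))$, for any $t\ge0$ with $F^t(x)\in\mathcal U$. If $F_0$ is complete on $\mathcal D$, so is $F$, because a solution that escapes in finite time eventually avoids the compact set $\mathcal K$. If $\alpha$ is also complete on $\mathcal B$, then $F^{-t}\circ\Psi\circ H^t$, with $t$ large, defines the required extension. Its inverse is $H^{-t}\circ\Psi^{-1}\circ F^t$. ∎

### 2.3 The role of controllability

Let $\Phi$ be the transition matrix of $A$ and put $M=\Phi(T,0)$. Let $\mathcal N$ be the space of rows $\ell$ with $\ell\,\Phi(0,t)B_0(t)=0$ for all $t\ge0$. The linearization is controllable exactly when $\mathcal N=0$.

**Proposition 3.** *Fix $p$ with $2\le p<n$. Suppose that for every $p$-dimensional target and every $\lambda>0$ there are an admissible $v$ and a conjugacy $\Psi$ as in Proposition 1. Then the linearization along $x_\star$ is controllable. If $f$, $g$ and $x_\star$ are analytic, RC is necessary and sufficient for this property.*

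**Proof.** The identity $\Phi(0,t+T)=M^{-1}\Phi(0,t)$ shows that $\mathcal NM=\mathcal N$. Let $\Phi_v$ and $M_v$ be the transition and monodromy matrices for an admissible $v$. For $\ell\in\mathcal N$, the derivative of $\ell\,\Phi(0,t)\Phi_v(t,0)$ vanishes. Hence
$$\ell\,\Phi_v(0,t)=\ell\,\Phi(0,t),\qquad \ell M_v=\ell M\qquad(\ell\in\mathcal N).\tag{7}$$
If $\mathcal N\ne0$, its complexification contains a row $\ell$ that is a left eigenvector of every $M_v$, always with the same eigenvalue.

On a planar annulus with coordinates $(\varrho,\psi)$, where $\psi$ is taken modulo $T$, consider two designs around $\varrho=1$:
$$\dot\varrho=1-\varrho,\ \ \dot\psi=1,\ \ \lambda=1;\qquad\qquad \dot\varrho=0,\ \ \dot\psi=\varrho,\ \ \lambda=2 .$$
Extend the fields to the plane with a cutoff, and append equations $\dot\xi_i=-\lambda\xi_i$ if $p>2$. The only multiplier common to both designs is $1$, so $\ell M_v=\ell$.

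In the first design, the multiplier $1$ is algebraically simple with eigenvector $\dot x_\star(0)$. Hence $\ell\dot x_\star(0)\ne0$. In the second, $\dot x_\star(0)$ lies in the range of $M_v-I$. Hence $\ell\dot x_\star(0)=0$. This contradiction gives $\mathcal N=0$.

For analytic data, $u_\star$ is analytic because $g$ has full rank. Then $\Phi(0,t)B_0(t)$ is analytic, with $k$-th derivative $\Phi(0,t)B_k(t)$. So $\mathcal N$ is the annihilator of
$$\mathcal R:=\text{the span of the columns of }B_k(0),\ k\ge0,$$
and $\mathcal N=0$ implies RC. ∎

Without controllability the exact form (2) is thus unavailable in general. The undamped design of [1] nevertheless survives when the uncontrollable modes are stable.

**Proposition 4.** *Let $f$, $g$ and $x_\star$ be analytic, and put $r=\dim\mathcal R$. Assume that the map $M_u$ induced by $M$ on $\mathbb R^n/\mathcal R$ has spectral radius less than one. For every undamped target with $2\le p<r$, there are an admissible $v$, an embedding $\pi$ with $\pi(\xi_\star(t))=x_\star(t)$, and a mapping $\phi$ for which A2–A4 hold near the two orbits. Every solution starting near $\Gamma$ satisfies $x(t)-\pi(\xi(t))\to0$ exponentially, for some periodic solution $\xi$ of the target.*

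**Proof.** Take any admissible $v_0$. By (7), its monodromy matrix also induces $M_u$. Since that matrix fixes $\dot x_\star(0)$, we have $\dot x_\star(0)\in\mathcal R$. Split the section coordinates as $y=(y_c,y_u)$, with $y_c=(\eta,\zeta)\in\mathbb R^{p-1}\times\mathbb R^{r-p}$, so that $y_u=0$ corresponds to directions in $\mathcal R$. Then
$$DP_0(0)=\begin{bmatrix}M_c&*\\0&M_u\end{bmatrix}.$$
By (7), the $y_u$-rows of $G(\theta,0)$ vanish. Step 1 applies to the other $r$ rows of $\operatorname{col}(a,G)(\theta,0)$. So Lemma 1 applies to $y_c$, whose dimension is $r-1\ge2$.

Choose $Q\in GL^+(r-1)$ with $M_cQ=\operatorname{diag}(I_{p-1},\Delta)$, where $\Delta$ has spectral radius less than one. This is possible because $r>p$ leaves the sign of $\det\Delta$ free. Let $T_\alpha(\eta)$ be the period function of the target. Choose $\rho$ so that $\rho y_c+DT_0(0)(Qy_c,0)=DT_\alpha(0)\eta$, and take $N$ from Lemma 1.

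To the solution starting at $y$, apply the input $\nu=N(\theta)y_c+E(\theta)\kappa$. Here $\kappa=(\kappa_c,\kappa_0)\in\mathbb R^{r-1}\times\mathbb R$, and $E$ is chosen as in Appendix B for the $r$ controllable rows. To first order, the exit point is $(Qy_c+\kappa_c,\,y_u)$ and the delay is $\rho y_c+\kappa_0$.

Require the point $y=(\eta,0,y_u)$ to return to itself in time $T_\alpha(\eta)$. These are $n$ equations for the $n$ unknowns $(y_u,\kappa)$. Their linear part does not involve $\eta$, and it is block triangular with invertible diagonal blocks $M_u-I$, $M_c$ and $1$. The implicit function theorem gives solutions $y_u(\eta),\kappa(\eta)=O(|\eta|^2)$.

Now use $\kappa=\kappa(\eta)$ for all small $y$. The map from the initial point to $y(\theta)$ has the invertible derivative $\operatorname{diag}(Y(\theta),I)$ at $0$. So this input is a feedback, as in Appendix B, and we cut it off as in (5). The closed loop then has periodic solutions of period $T_\alpha(\eta)$ through the points $(\eta,0,y_u(\eta))$.

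Matching these solutions with those of the target, as in Step 4, defines an embedding $\pi$ with $D\pi\,\alpha=F(\pi)$. Its normal bundle is orientable, and hence trivial on a neighborhood that retracts onto $\Gamma$. This provides $\phi$.

With $\tilde y=(\zeta,\,y_u-y_u(\eta))$, the return map has the form
$$\eta^+=\eta+O(|\tilde y|),\qquad \tilde y^+=\left(\begin{bmatrix}\Delta&*\\0&M_u\end{bmatrix}+O(|y|)\right)\tilde y .$$
For small initial data, $\tilde y$ therefore decays geometrically, while $\eta$ stays small and converges geometrically to some $\eta_\infty$. The return times converge geometrically to $T_\alpha(\eta_\infty)$. Their deviations are summable, which yields the asymptotic phase. ∎

## 3 Examples

We verify RC for one general class of plants and for the two pendular models of [1]. Angles are treated as real variables.

### 3.1 Plants with a controllable equilibrium

Suppose that $f(0)=0$ and that $(Df(0),g(0))$ is controllable, as is the case in all four examples of [1]. Then simple periodic trajectories satisfying RC exist for every period $T$.

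To see this, choose $K$ with $A_K=Df(0)+g(0)K$ Hurwitz. Since $m<n$, the range of $g(0)$ is not $A_K$-invariant. It therefore contains a nonzero vector $g(0)\bar u$ that is not an eigenvector of $A_K$. Let $\omega$ be the angular frequency corresponding to $T$, and apply $u=Kx+\epsilon\bar u\cos\omega t$. The implicit function theorem gives a periodic solution
$$x_\star(t)=\epsilon\operatorname{Re}\big[e^{i\omega t}(i\omega I-A_K)^{-1}g(0)\bar u\big]+O(\epsilon^2),$$
with the error estimate valid in every $C^k$ norm. By the choice of $\bar u$, the leading term is a non-degenerate ellipse. So $x_\star$ is simple for small $\epsilon>0$, and RC holds by continuity.

For these plants, every target satisfying A1 with $\xi_\star$ orbitally stable admits a local I&I design, whatever its period.

### 3.2 Inertia wheel pendulum

The model is
$$\ddot x_1=a_1\sin x_1-a_2u,\qquad \ddot x_2=u,\qquad a_1,a_2>0 .$$
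Every simple periodic trajectory satisfies RC.

Indeed, $\ddot x_1+a_2\ddot x_2=a_1\sin x_1$ has zero mean, so $\sin x_1(t_0)=0$ for some $t_0$. If RC failed there, a nonzero solution of $\dot\ell=-\ell A$ would have $\ell B_0=\ell_4-a_2\ell_3$ flat at $t_0$. The adjoint equations give $\ddot\ell_4=0$ and $\ddot\ell_3=a_1\ell_3\cos x_1$. Since $\cos x_1(t_0)\ne0$, first $\ell_3$ and then $\ell_4$ would be flat at $t_0$. This forces $\ell=0$.

### 3.3 Cart-pendulum system

The model is
$$\ddot x_1=a_1\sin x_1-a_2u\cos x_1,\qquad \ddot x_2=u,\qquad a_1,a_2>0 .$$
Every analytic simple periodic trajectory satisfies RC.

Suppose not. The adjoint solutions with $\ell_4\equiv a_2\ell_3\cos x_1$ then form a nonzero space that is invariant under the shift by $T$. They obey
$$\ddot\ell_4=0,\qquad \ddot\ell_3=(a_1\cos x_1+a_2u\sin x_1)\,\ell_3 .$$
The dynamics exclude $\cos x_1\equiv0$, so by analyticity a nonzero element has $\ell_4\not\equiv0$. Replacing $\ell$ by $\ell(\cdot+T)-\ell$ if necessary, we may take $\ell_4$ to be a nonzero constant. Thus $\cos x_1$ never vanishes, and $1/\cos x_1$ solves the equation for $\ell_3$. Eliminating $u$ gives
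$$2\ddot x_1\sin x_1+\frac{1+\sin^2x_1}{\cos x_1}\,\dot x_1^2=a_1 .$$
If $\cos x_1>0$, this fails at the point of largest deviation from the upright position. If $\cos x_1<0$, it shows that $\ddot x_1$ never vanishes, which contradicts periodicity.

The controllers of [1] for this system are confined to the upper half plane. Proposition 1 also covers motions that cross the horizontal, such as large free swings with the cart at rest.

## 4 Concluding remarks

Near a simple periodic trajectory satisfying RC, the FBI equation puts no restriction on the target beyond its period and dimension. The manifold and the feedback are obtained from a linear steering problem, the implicit function theorem and the integration of ordinary differential equations. They are in general not available in closed form, and the modification of $v_0$, although small, may have large derivatives.

For undamped targets the immersion is guaranteed only on a band of orbits around $\xi_\star$, even when the region of convergence is large. It remains open how wide this band can be made, and whether Proposition 2 holds when $v_0$ stabilizes $\Gamma$ asymptotically but not exponentially.

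## A. Proof of Lemma 1

*Reduction to a chain of integrators.* Define a row $h(\theta)$ by $hb^{(j)}=0$ for $j\le d-2$ and $hb^{(d-1)}=(-1)^{d-1}$. Differentiation gives
$$h^{(i)}b^{(j)}=0\quad(i+j\le d-2),\qquad h^{(i)}b^{(d-1-i)}=(-1)^{d-1-i}.$$
So $Z=\operatorname{col}(h,h',\dots,h^{(d-1)})$ is invertible, and $Zb$ is the last unit vector. Write
$$\mathcal W\gamma=\operatorname{col}(\gamma,\gamma',\dots,\gamma^{(d-1)}),\qquad \mathcal L\gamma=\gamma^{(d)}-h^{(d)}Z^{-1}\mathcal W\gamma .$$
Solutions of $Y'=bN$ correspond to rows $\gamma$ through
$$\gamma=hY,\qquad ZY=\mathcal W\gamma,\qquad N=\mathcal L\gamma .$$
In particular, up to a linear feedback, $X=ZY$ obeys a chain of integrators $X'=\bar AX+\bar BU$.

*Steering $Y$.* We claim that, on any subinterval, $Y$ can be steered between any two elements of $GL^+(d)$ through invertible matrices. Since $\det Z$ has constant sign, it suffices to steer $X$ from $I$ to an arbitrary element of $GL^+(d)$. This is [14, Theorem 3], and we include a short variant of its proof.

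Split the subinterval into four pieces of equal length $t_1$. By pole placement, assume that $\bar A$ has distinct imaginary eigenvalues with $e^{t_1\bar A}=I$. Put
$$W(t)=\int_0^te^{-s\bar A}\bar B\bar B^\top e^{-s\bar A^\top}ds,$$
and change coordinates so that $W(t_1)=I$. Let $V$ satisfy $V+V^\top>0$. The input $U=\bar B^\top e^{-t\bar A^\top}(V-I)$ gives
$$X(t)=e^{t\bar A}\,[I+W(t)(V-I)],\qquad X(t_1)=V .$$
Suppose $X(t)x=0$, and put $w=(I-V)x$. Then $x=Ww$ and $Vx=(W-I)w$. As $0\le W\le I$, we get $x^\top Vx=w^\top W(W-I)w\le0$, so $x=0$. Thus $X(t)$ is invertible.

By polar decomposition, every element of $GL^+(d)$ is the product of a positive definite matrix and three rotations with all angles at most $60^\circ$. Each factor has a positive definite symmetric part, so concatenating the four pieces proves the claim.

The resulting $N$ is piecewise continuous. Approximate it in $L^1$ by a smooth row compactly supported in the subinterval. Then restore the endpoint with a small correction of the same kind, which is possible because the components of $b$ are linearly independent there. The path $Y$ changes uniformly little and remains invertible.

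*Assigning $\rho$.* For compactly supported $\gamma$ we have $\int b\,\mathcal L\gamma=0$. Hence the $d$ components of $b$ span the kernel of the formal adjoint $\mathcal L^*$, which has order $d$. Since $b_0$ is not in their span, $\omega:=\mathcal L^*b_0$ is not identically zero.

Choose $2d$ interior points where $\omega\ne0$. For $d\ge2$, the group $GL^+(d)$ acts transitively on nonzero rows. By the previous step we can therefore choose $N$ so that $Y(\theta_2)=Q$ and so that, at the chosen points, $\omega\gamma=\omega hY$ equals the $d$ unit rows and their negatives.

Let $\beta\ge0$ be smooth and compactly supported in $(\theta_1,\theta_2)$, and replace $\gamma$ by $(1+\beta)\gamma$. By Leibniz's rule, $\det\mathcal W\gamma$ is multiplied by $(1+\beta)^d$. So $Y$ remains invertible, and it is unchanged near the endpoints. The integral $\int b_0N$ changes by
$$\int b_0\,\mathcal L(\beta\gamma)=\int\beta\,\omega\gamma .$$
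As $\beta$ varies, these increments form a convex cone. Concentrating $\beta$ at the chosen points shows that its closure contains the unit rows and their negatives. The cone is thus dense and convex, so it is the whole space. Every $\rho$ is attained. ∎

## B. Proof of Lemma 2

Apply Lemma 1 to $b(\cdot,0)$, $b_0(\cdot,0)$, the matrix $DQ(0)$ and the row $D\tau(0)$, obtaining $N$ and $Y$. By linear independence, there is a smooth row $E(\theta)$, compactly supported in $(\theta_1,\theta_2)$, with
$$\int_{\theta_1}^{\theta_2}\operatorname{col}(b,b_0)(\theta,0)\,E(\theta)\,d\theta=I_n .$$
Apply the open-loop input $\nu=N(\theta)y_0+E(\theta)\kappa$ to (4), starting from $y(\theta_1)=y_0$. The map
$$\mathcal E(y_0,\kappa)=\operatorname{col}\Big(y(\theta_2)-Q(y_0),\ \int_{\theta_1}^{\theta_2}b_0(\theta,y)\,\nu\,d\theta-\tau(y_0)\Big)$$
vanishes at $(0,0)$, and there $\partial_{y_0}\mathcal E=0$ and $\partial_\kappa\mathcal E=I_n$. The implicit function theorem gives a smooth $\kappa(y_0)=O(|y_0|^2)$ with $\mathcal E(y_0,\kappa(y_0))=0$.

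For this choice, the derivative of $y(\theta)$ with respect to $y_0$ at $0$ is $Y(\theta)$, which is invertible. Hence $(\theta,y_0)\mapsto(\theta,y(\theta))$ is a diffeomorphism near the compact set $[\theta_1,\theta_2]\times\{0\}$. The formula
$$k(\theta,y(\theta))=N(\theta)y_0+E(\theta)\kappa(y_0)$$
defines the required feedback. ∎

## C. Proof of Lemma 3

Write $\bar b=b(\cdot,0)$, and fix a nonzero bump function $\beta\ge0$ compactly supported in $(\theta_1,\theta_2)$. Put $W(\theta)=\int_{\theta_1}^\theta\beta\,\bar b\bar b^\top$. The matrix $\bar W=W(\theta_2)$ is positive definite. For a constant $s\in[0,\bar s]$, define
$$Y_s=I+(e^{-s}-1)W\bar W^{-1},\qquad K_s=(e^{-s}-1)\,\beta\,\bar b^\top\bar W^{-1}Y_s^{-1}.$$
The eigenvalues of $Y_s$ lie in $[e^{-s},1]$, so $K_s$ is smooth in $(s,\theta)$, and $K_0=0$. Moreover, $Y_s'=\bar bK_sY_s$, $Y_s(\theta_1)=I$ and $Y_s(\theta_2)=e^{-s}I$.

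Set $\nu=K_{s(y)}(\theta)y$, so that $|\nu|\le Cs(y)|y|$. In the estimates below, $\varepsilon_1\le1$, $\delta_1$ is small, and the constants depend only on $b$, $\beta$ and $\bar s$.

Points with $s(y)=0$ are stationary. A solution from $y_0$ with $s_0=s(y_0)>0$ therefore stays in $|y|<\delta_1$. Along it,
$$|y'|\le C|y|,\qquad \Big|\frac{d}{d\theta}s(y)\Big|\le C\varepsilon_1\,s(y).$$
Gronwall's inequality gives $|y|\le C|y_0|$ and $|s(y)-s_0|\le C\varepsilon_1s_0$. Since $b(\theta,y)-\bar b(\theta)=O(\delta_1)$, it follows that
$$y'=\bar bK_{s_0}y+O\big((\varepsilon_1+\delta_1)\,s_0|y_0|\big).$$
Variation of constants yields
$$|\Lambda(y_0)-e^{-s_0}y_0|\le C(\varepsilon_1+\delta_1)\,s_0|y_0| .$$
It remains to choose $\varepsilon_1$ and $\delta_1$ with $C(\varepsilon_1+\delta_1)\le\varepsilon$. ∎
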